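\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\polylog}{polylog}

\title{Consensus with Bounded Space:\\ A Square-Root Threshold for Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a population protocol, $n$ anonymous nodes with $s$ memory states each interact in random pairs. If a node may stay silent when its turn comes, then a majority with a constant advantage can be identified with far fewer than $n\log n$ communications. We ask how small the initial advantage $\rho$ can be before this saving disappears.

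We prove that if $\rho^2ns\to0$, then every protocol that finds the majority with high probability needs $(\frac14-o(1))\,n\ln\frac1{\rho^2ns}$ communications, however long it runs. In particular, exact majority needs $\Omega(n\log n)$ communications whenever $s\le n^{1-c}$ for a fixed $c>0$.

Conversely, if the nodes have fair coins and know $n$ and $\rho$, then $O(n)$ communications suffice for $\rho\ge(\ln n)^7/\sqrt n$, with polylogarithmic time and number of states. Thus when $s$ is a large enough power of $\log n$ and $\rho=n^{-\sigma}$, the cost jumps from $O(n)$ for $\sigma<1/2$ to $\Theta(n\log n)$ for $\sigma>1/2$. With the same memory, the optimal cost of computing parity is $(\frac14+o(1))\,n\ln n$.
\end{abstract}

\section{Introduction}

Population protocols~\cite{AADFP} describe large systems of simple agents, such as sensors or molecules, that cannot choose their partners. Their benchmark task is consensus, also called majority: each agent receives a bit, and all agents must end up believing the more frequent one.

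We use the model of Fanti, Holden, Peres and Ranade~\cite{FHPR}, which charges for communication and not for time. There are $n$ nodes. Each has one of $s$ states and a Poisson clock of rate one. When its clock rings, a node either changes state silently or \emph{calls} one of the other $n-1$ nodes, chosen uniformly. In a call, both nodes see each other's state and update their own. The decision to call and all updates may be randomized, with probabilities that depend only on the states involved. The rules may depend on $n$.

A node's input determines its initial state, and its current state determines its belief. \emph{Consensus on $b$} is reached at the first time from which all nodes believe $b$ forever. Its \emph{cost} is the number of calls up to that time. The \emph{advantage} of an input is the difference between the numbers of majority and minority bits, divided by $n$. A protocol is given a lower bound $\rho\ge1/n$ on the advantage, and the case $\rho=1/n$ is \emph{exact majority}. We write w.h.p.\ for probability $1-o(1)$.

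A protocol that calls at every ring pays $\Omega(n\log n)$, because some nodes take part in no interaction before time $\Omega(\log n)$. Silence removes this obstacle. For constant $\rho$, cost $O(n)$ is possible with $O((\log\log n)^3)$ states~\cite{FHPR}. Br\^anzei and Peres~\cite{BP} achieved cost $O(n\log(n)/s)$ for smaller $s$, so any unbounded number of states gives a saving.

The situation for close inputs was much less clear. For $\rho>n^{-\sigma}$ with $\sigma<1/2$, the bound in \cite{BP} is $O(n\log(n)/s+n|\log\rho|)$. This gives no saving when $\rho$ is polynomially small. On the other side, the lower bound of \cite{FHPR} applies only when $s<\log\log n$, so it leaves open that exact majority has linear cost with slightly more memory.

We show that the saving persists down to advantage about $n^{-1/2}$ and ends there. The main result is a lower bound for all protocols.

\begin{theorem}[Main Theorem]\label{thm:main}
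Fix $\delta>0$, and let $\rho\ge1/n$ and $s$ satisfy $\rho^2ns\to0$. For every protocol with $s$ states there is an input with advantage at least $\rho$ on which the probability of reaching consensus on the majority bit at cost at most
\[
\Bigl(\frac14-\delta\Bigr)\,n\ln\frac1{\rho^2ns}
\]
is at most $1/2+o(1)$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} has no assumption on running time, and it applies to any fixed success probability above $1/2$. For exact majority it gives $(\frac14-\delta)\,n\ln(n/s)$. So the $O(n\log n)$ interactions of the $O(\log n)$-state protocol of Doty et al.~\cite{DEGSSU} are optimal even among protocols that have $n^{0.99}$ states and can wait for free.
\end{remark}

\begin{theorem}\label{thm:upper}
For every $\delta>0$ there is a constant $C$ such that the following holds for large $n$ and all $\rho\in[1/n,1]$. There is a protocol that uses fair coins and at most $(\ln n)^C$ states and, on every input with advantage at least $\rho$, w.h.p.\ reaches consensus on the majority bit within time $(\ln n)^C$. W.h.p.\ its total number of calls is at most
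\[
\Bigl(\frac12+\delta\Bigr)\,n\max\Bigl\{0,\ln\frac1{\rho^2n}\Bigr\}+Cn\ln\ln n .
\]
If $\rho\ge(\ln n)^7/\sqrt n$, then w.h.p.\ it is at most $Cn$.
\end{theorem}

\begin{corollary}
There is a constant $C$ such that the following holds for $(\ln n)^C\le s\le n^{o(1)}$ and fixed $\sigma\in(0,1]$. The optimal cost of reaching consensus w.h.p.\ from advantage at least $n^{-\sigma}$ is $O(n)$ if $\sigma<1/2$, and $\Theta(n\log n)$ if $\sigma>1/2$.
\end{corollary}

The proof of Theorem~\ref{thm:main} shows that nearby inputs cannot be told apart cheaply, so it applies to other functions as well. For parity it gives the exact leading constant.

\begin{theorem}\label{thm:parity}
There is a constant $C$ such that for $(\ln n)^C\le s\le n^{o(1)}$, the optimal worst-case cost of reaching consensus w.h.p.\ on the parity of the input is $(\frac14+o(1))\,n\ln n$. It is attained by a protocol with fair coins that runs in time at most $\sqrt n\,(\ln n)^C$.
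\end{theorem}

\paragraph{Algorithm}
The protocol of Theorem~\ref{thm:upper} treats the inputs as $\pm1$ and has three phases. Section~\ref{sec:majority} specifies them in full.
\begin{description}
\item[I.] A few collectors gather the values of most nodes, so that opposite values cancel. What remains is multiplied by a fixed factor and scattered again. This is repeated until the sum is at least $\sqrt n\polylog n$ in absolute value.
\item[II.] A sparse set of experts runs the majority-of-three dynamics. The experts leave copies of their opinions on other nodes, which makes the opinions cheap to sample.
\item[III.] The experts learn the majority and tell a constant fraction of the nodes. The other nodes then ask for it.
\end{description}
Only Phase I costs more than $O(n)$, and it is skipped when $\rho\ge(\ln n)^7/\sqrt n$.

\subsection{Overview}

To prove Theorem~\ref{thm:main}, we couple two runs whose inputs differ in a fraction $\varepsilon=O(\rho)$ of the nodes. Giving both runs the same clocks and partners does not work. One busy node can meet a node on which the runs disagree, and can then spread the disagreement everywhere with $O(n)$ calls.

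We prevent this by redirecting calls. When a node common to both runs calls a node that exists in only one of them, the call is sent to a common node in the same state. The caller cannot notice the change. This keeps one run exact and slightly distorts the other. There are thus two laws for the coupled system, each exact for one of the runs, and we transfer estimates between them while their likelihood ratio is near one.

The analysis has two steps.
\begin{description}
\item[Growth.] After $N$ calls, the expected fraction of disagreeing nodes \emph{within each state} is at most about $\varepsilon e^{2N/n}$. The bound holds even for a state chosen after seeing the whole run. Hence a protocol cannot concentrate its calls on the disagreeing nodes.
\item[Detection.] If this fraction stays below $\varepsilon'$, then the squared Hellinger distance between the two laws is at most about $(\varepsilon')^2ns$. This is where the bound on memory is used.
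\end{description}
So the runs stay coupled until $\varepsilon^2e^{4N/n}ns$ is of order one, which gives the theorem.

The main difficulty is in the first step. Random fluctuations make the disagreement denser in some states than in others, and a protocol could repeatedly amplify those states. We assign weights to the disagreeing nodes that cancel these fluctuations exactly. An exponential supermartingale then shows that no weight becomes too small.

\subsection{Related literature}

The closest works are \cite{FHPR} and \cite{BP}. The lower bound in \cite{FHPR} shows that with fewer than about $\log\log n$ states, every reachable state soon appears on many nodes. That argument is confined to very small memory and does not exploit a small advantage. Several ingredients of our protocols come from \cite{FHPR}: self-selected experts, majorities of three among experts, and a final push followed by a pull. The alternation of cancellation and multiplication in Phase I goes back to Angluin, Aspnes and Eisenstat~\cite{AAEleader}.

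In the classical model every ring causes an interaction. There the three-state protocol~\cite{AAE} finds the majority with $O(n\log n)$ interactions once the advantage is a large enough multiple of $\sqrt{\log(n)/n}$~\cite{CHKM}. The same number of interactions suffices for exact majority~\cite{DEGSSU}. The matching $\Omega(\log n)$ time bound~\cite{AGV} does not bound the number of calls when nodes may be silent, as \cite{FHPR} points out. The lower bounds of \cite{AAEGR,AAG} relate memory to stabilization time for protocols that never err. Tradeoffs between sample size and time for consensus dynamics are studied in \cite{DRSSV}, and fast stable protocols for parity in \cite{parity}.

Message complexity is also a classical topic for rumor spreading~\cite{KSSV} and gossip aggregation~\cite{KDG}. Chen and Pandurangan~\cite{CP} state an $\Omega(n\log n)$ bound for computing the maximum by address-oblivious gossip with messages of any size, and indicate that it adapts to other aggregates. Their argument counts the messages needed to make many input values known to many nodes, and makes no use of memory. No such argument can give Theorem~\ref{thm:main}, since in our model exact majority costs $O(n\log\log n)$ when memory is unlimited (Section~\ref{sec:conclusion}).

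Controlling a likelihood ratio by a sum of conditional Hellinger distances is a standard technique~\cite{JS}. We prove the short estimate that we need.

\section{Coupled System}\label{sec:coupled}

A configuration is described by its histogram $x=(x_j)$, where $x_j$ is the number of nodes in state $j$. Let $\pi_b(x,M)$ be the probability that the protocol, started from $x$, reaches consensus on $b$ at cost at most $M$. Sections~\ref{sec:coupled}--\ref{sec:failure} prove the following statement.

\begin{theorem}\label{thm:general}
Fix $\delta\in(0,1/4)$. Let $x\ne y$ be configurations of $n$ nodes for a protocol with $s$ states, and suppose that $|x_j-y_j|\le\varepsilon\max\{x_j,y_j\}$ for every $j$. Put
\[
R=\frac1{\varepsilon^2ns},\qquad M=\Bigl\lfloor\Bigl(\frac14-\delta\Bigr)n\ln R\Bigr\rfloor .
\]
Then $\pi_1(x,M)+\pi_0(y,M)\le1+o(1)$ as $R\to\infty$, uniformly over protocols and configurations.
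\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:general}]
We may assume $\delta<1/4$. Let $\Delta$ be the least integer with $\Delta\ge\rho n$ and $\Delta\equiv n\pmod2$, so that $\Delta\le3\rho n$. Let $x$ and $y$ be the inputs with $(n+\Delta)/2$ and $(n-\Delta)/2$ ones. Apply Theorem~\ref{thm:general} with $\varepsilon=6\rho$ and with $\delta/2$ in place of $\delta$.
\end{proof}

\noindent\textbf{Notation}: Fix $\eta\in(0,1/2)$ and put $\kappa=e^{2\eta}$ and $\gamma=\kappa+e^{4\eta}$. Since $\gamma\to2$ as $\eta\to0$, we may assume
\begin{equation}\label{eq:gamma}
\gamma\,(1/4-\delta)\le1/2-\delta .
\end{equation}
Implied constants depend only on $\delta$ and $\eta$, and $R$ is large in terms of them. Let
\[
K=\bigl\lceil\varepsilon nR^{(1-\delta)/2}\bigr\rceil,\qquad H=1+\lceil K/\eta^2\rceil .
\]
Since $x\ne y$, we have $\varepsilon n\ge1$. Therefore
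\begin{equation}\label{eq:K}
n\ge R,\qquad K\ge R^{1/4},\qquad K^2s/n\le4R^{-\delta}.
\end{equation}
We also fix a finite time horizon $T$. No estimate will depend on it.

\paragraph{Particles.}
The coupled system consists of \emph{shared}, \emph{red} and \emph{blue} particles. Each has a state and a clock of rate one. Let $c_j$, $r_j$ and $b_j$ be their numbers in state $j$. The two runs are
\[
X_j=c_j+r_j,\qquad Y_j=c_j+b_j .
\]
Initially $X=x$, $Y=y$ and $c_j=\min\{x_j,y_j\}$. Red and blue particles are called \emph{colored}. There are always equally many of the two colors, and we call this number $D$. Thus $1\le D(0)\le\varepsilon n<K$. During a call, $c'_j$, $X'_j$ and $Y'_j$ denote the counts just before the call with the caller left out. A call has the color of its caller.

When its clock rings, a particle follows the protocol in deciding whether to move silently or to call. Silent moves preserve color. In a call, the states of the two participants change as the protocol prescribes. The callee and the colors are determined by the following rules, which define a law $\PP$.
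\begin{itemize}
\item A red caller picks one of the other $n-1$ particles of $X$ uniformly. If it is red, the system \emph{crashes}. If it is shared and in state $j$, it takes part in the call and turns red, and a new blue particle is created in state $j$. This leaves $Y$ unchanged.
\item A blue caller does the same, with the colors exchanged and with $X$ and $Y$ exchanged.
\item A shared caller picks one of the other $n-1$ particles of $X$ uniformly. If it is shared, it is the callee. Suppose it is red and in state $j$. If $X'_j\ge H$, the call is \emph{redirected} to a uniformly chosen shared particle in state $j$ other than the caller. If $X'_j<H$, the system crashes. Caller and callee remain shared.
\end{itemize}
We will stop when $D$ reaches $K<H$, so redirection is always possible. The law $\QQ$ is defined in the same way, except that the last rule uses $Y$ and blue in place of $X$ and red.

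For each call, the \emph{history} of the system records the callee finally reached, or the fact of a crash. It does not record whether the call was redirected. Let $N$ be the number of calls so far, of all colors. The \emph{index} of a call is the value of $N$ just after it.

\paragraph{Weights.}
Shared particles have weight $0$, and the initial colored particles have weight $1$. Weights change only at calls.
\begin{itemize}
\item Suppose a particle of $X$ calls, the callee is in state $j$, and $X'_j\ge H$. Then every red particle that was in state $j$, other than the caller, has its weight multiplied by $1-1/X'_j$. The same rule applies to $Y$ and blue.
\item A callee that takes the color of its caller also takes the weight of its caller.
\item A particle created at the call with index $N$ gets weight $e^{-\kappa N/n}$.
\end{itemize}

\paragraph{Likelihood ratio.}
At a shared call, put
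\[
p_j=c'_j+r_j\mathbf 1_{\{X'_j\ge H\}},\qquad q_j=c'_j+b_j\mathbf 1_{\{Y'_j\ge H\}} .
\]
The call reaches a shared particle in state $j$ with probability $p_j/(n-1)$ under $\PP$, and $q_j/(n-1)$ under $\QQ$. Each of these is positive exactly when $c'_j>0$. Let $\Lambda(t)$ be the product of $q_j/p_j$ over the shared calls completed by time $t$, where $j$ is the state of the callee.

\paragraph{Stopping.}
Let $\tau$ be the first time at which $t=T$, or $N=M+K+1$, or one of the following \emph{failures} occurs.
\begin{description}
\item[F1.] A shared call crashes, or $\Lambda$ leaves $[e^{-\eta},e^\eta]$.
\item[F2.] A colored call crashes.
\item[F3.] $D$ reaches $K$.
\item[F4.] There is no crash, and some colored particle has weight less than $e^{-\eta-\kappa N/n}$.
\end{description}
Sums over calls always range over the calls made up to and including time $\tau$. A colored call either crashes or increases $D$ by one, so there are fewer than $K$ colored calls.

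Under $\PP$ we continue $X$ after $\tau$ according to the protocol. If a call of $X$ crashes, we complete it in $X$ with the particle that was picked. Under $\QQ$ we continue $Y$ in the same way.

\begin{lemma}\label{lem:transfer}
The following hold, and so do the statements obtained by exchanging $(\PP,X,x)$ with $(\QQ,Y,y)$.
\begin{enumerate}
\item[(a)] Under $\PP$, the process $X$ is a run of the protocol started from $x$.
\item[(b)] If an event $A$ is determined by the history up to $\tau$ and is disjoint from F1, then $\PP(A)\le e^\eta\,\QQ(A)$.
\item[(c)] Suppose each call is assigned a number $f\ge0$ that is determined by its caller and the earlier history. Then $\E_\PP\sum f\le e^\eta\,\E_\QQ\sum f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $\PP$, every caller in $X$ picks a uniform other particle of $X$. Redirection does not change the state of the callee, and blue particles do not change $X$. This proves (a).

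The two laws differ only in the outcome of shared calls. Under both, given that the callee is shared and in state $j$, it is uniform among the $c'_j$ candidates. Hence $\Lambda$ is the density of $\QQ$ with respect to $\PP$ on histories without a crashed shared call. It lies in $[e^{-\eta},e^\eta]$ at time $\tau$ unless F1 occurs, which gives (b). It also lies in this interval just before each call, and the choice of the caller does not change it. Applying this to each index separately gives (c).
\end{proof}

\section{Growth of the Disagreement}\label{sec:growth}

Let $\cX$ be the complete record of the run $X$ under $\PP$. It lists the time of each ring, whether it is a call, and the states of the participants before and after. It contains no colors or identities.

By Lemma~\ref{lem:transfer}(a), we can generate $\PP$ by sampling $\cX$ first and then building the coupled system in order of time. At each event of $\cX$, we choose the ringing particle uniformly among the particles of $X$ in the recorded state. If the event is a call, we choose the picked particle uniformly among the other particles of $X$ in the second recorded state. Blue particles act with independent randomness. This gives the same transition rates as the definition of $\PP$.

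For $t<\tau$, let $W_j(t)$ be the total weight of the red particles in state $j$. For $t\ge\tau$, put $W_j(t)=0$.

\begin{lemma}\label{lem:load}
For every state $j$ and every time $t$ we have $\E_\PP[W_j(t)\mid\cX]\le\theta(t)X_j(t)$, where
\[
\theta(t)=\varepsilon+\frac1{n-1}\,\E_\PP\Bigl[\sum_{\text{blue calls by time }t}e^{-\kappa N/n}\Bigm|\cX\Bigr]
\]
and $N$ is the index of the call in the sum.
\end{lemma}

\begin{proof}
All expectations are conditional on $\cX$. At time zero the claim is $r_j\le\varepsilon x_j$, which holds by assumption. We use induction over the events of $\cX$.

\smallskip\noindent\emph{Case 1}: An interval between two events. Here $X$ is constant, and $W_j$ can increase only at a blue call. The blue call with index $N$ adds at most $e^{-\kappa N/n}$ to $W_j$, and does so only if its callee is shared and in state $j$. This has conditional probability $c_j/(n-1)\le X_j/(n-1)$. So the increase of $\theta X_j$ covers the expected increase of $W_j$.

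\smallskip\noindent\emph{Case 2}: A call of $X$ from state $i$ to state $j$. At this instant $\theta$ does not change. We regard all weights as zero once the system has stopped.

The caller is uniform among the $X_i$ particles of $X$ in state $i$. Hence its expected weight is at most $\theta$. For the same reason, for each state $l$ the $X'_l$ other particles of $X$ in state $l$ have expected total weight at most $\theta X'_l$.

One of the $X'_j$ particles becomes the callee. We claim that after the call, the remaining $X'_j-1$ have expected total weight at most
\[
\theta X'_j\,(1-1/X'_j)=\theta\,(X'_j-1).
\]
If $X'_j\ge H$, this follows from the first rule for weights. If $X'_j<H$, each red particle among the $X'_j$ is picked with probability $1/X'_j$. In that case the system crashes and its weight becomes zero, so the claim holds again.

Unless the system stops, both participants leave the call with the weight of the caller. Thus after the call, the particles of $X$ in each state fall into groups whose sizes are determined by $\cX$ and whose expected weight is at most $\theta$ per particle.

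\smallskip\noindent\emph{Case 3}: A silent move of $X$. The argument of Case 2 applies without a callee.
\end{proof}

Let $t_k$ be the time of the $k$-th call of $X$, with $t_k=\infty$ if there is no such call. For $1\le k\le M+K+1$, define
\begin{equation}\label{eq:epsk}
\varepsilon_k=e^{\eta+\kappa(k+K)/n}\Bigl(\varepsilon+\frac1{n-1}\,\E_\PP\sum_{\text{blue calls with }N<k+K}e^{-\kappa N/n}\Bigr).
\end{equation}
Define $\bar\varepsilon_k$ in the same way, using $\QQ$ and red calls. We use the convention $0/0=0$.

\begin{corollary}\label{cor:load}
For each such $k$,
\begin{align}
\PP(t_k\le\tau\text{ and the $k$-th call of $X$ is red})&\le\varepsilon_k,\label{eq:redcall}\\
\E_\PP\Bigl[\mathbf 1_{\{t_k\le\tau\}}\sum_j\frac{r_j(t_k-)}{X_j(t_k-)}\Bigr]&\le s\,\varepsilon_k.\label{eq:ratio}
\end{align}
The same bounds hold for $Y$ and blue under $\QQ$, with $\bar\varepsilon_k$ in place of $\varepsilon_k$.
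\end{corollary}

\begin{proof}
There are fewer than $K$ blue calls, so every call of the coupled system before $t_k$ has index less than $k+K$. If $t_k\le\tau$, then F4 has not occurred before $t_k$. So just before $t_k$, each red particle has weight at least $e^{-\eta-\kappa(k+K)/n}$. The time $t_k$ and the counts $X_j(t_k-)$ are determined by $\cX$. On $\{t_k<\infty\}$, Lemma~\ref{lem:load} therefore gives, for every $j$,
\[
\E_\PP\Bigl[\mathbf 1_{\{t_k\le\tau\}}\frac{r_j(t_k-)}{X_j(t_k-)}\Bigm|\cX\Bigr]\le e^{\eta+\kappa(k+K)/n}\,\theta(t_k-).
\]
The right side does not depend on $j$, and its expectation over $\{t_k<\infty\}$ is at most $\varepsilon_k$. Summing over $j$ gives \eqref{eq:ratio}. Taking $j$ to be the state of the $k$-th caller, which is determined by $\cX$, gives \eqref{eq:redcall}.
\end{proof}

\begin{proposition}\label{prop:growth}
Let $U=\sum_{k=1}^{M+K+1}(\varepsilon_k+\bar\varepsilon_k)$. Then $U=O(KR^{-\delta/2})$.
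\end{proposition}

\begin{proof}
Let $V=\sum_ke^{-\gamma k/n}\varepsilon_k$ and $\bar V=\sum_ke^{-\gamma k/n}\bar\varepsilon_k$, with the same range of $k$. Both are finite. The $k$-th call of $Y$ has index at least $k$. So Lemma~\ref{lem:transfer}(c) and the blue version of \eqref{eq:redcall} give
\begin{equation}\label{eq:bluesum}
\E_\PP\sum_{\text{blue calls}}e^{-\gamma N/n}\le e^\eta\,\bar V .
\end{equation}
Put $\beta=\gamma-\kappa=e^{4\eta}$. For every integer $m$ we have $\sum_{k>m}e^{-\beta k/n}\le(n/\beta)e^{-\beta m/n}$. Multiply \eqref{eq:epsk} by $e^{-\gamma k/n}$ and sum over $k$, using this inequality with $m=0$ and with $m=N-K$. We obtain
\[
V\le\frac{e^{\eta+\gamma K/n}}{\beta}\cdot\frac n{n-1}\Bigl(\varepsilon n+\E_\PP\sum_{\text{blue calls}}e^{-\gamma N/n}\Bigr).
\]
By \eqref{eq:K}, the factor before the parenthesis is at most $e^{-2\eta}$ for large $R$. Together with \eqref{eq:bluesum}, this yields $V\le\varepsilon n+e^{-\eta}\bar V$. By symmetry, $\bar V\le\varepsilon n+e^{-\eta}V$. Hence $V+\bar V=O(\varepsilon n)$. Finally, by \eqref{eq:gamma},
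\[
U\le e^{\gamma(M+K+1)/n}(V+\bar V)=O\bigl(\varepsilon nR^{1/2-\delta}\bigr)=O\bigl(KR^{-\delta/2}\bigr).\qedhere
\]
\end{proof}

\section{Probability of Failure}\label{sec:failure}

\subsection{Likelihood ratio}

\begin{lemma}\label{lem:F1}
$\PP(\mathrm{F1})=O(R^{-\delta})$.
\end{lemma}

\begin{proof}
Set $\Lambda=0$ when a shared call crashes. Under $\PP$, a shared call multiplies $\Lambda$ by a factor with conditional mean $\sum_jq_j/(n-1)\le1$. It multiplies $\sqrt\Lambda$ by a factor with conditional mean $1-\chi$, where
\[
\chi=1-\frac1{n-1}\sum_j\sqrt{p_jq_j}\ge0 .
\]
The number of calls is bounded, and $\Lambda\le e^\eta$ before each of them. Therefore
\begin{equation}\label{eq:hellinger}
\E_\PP\bigl(\sqrt{\Lambda(\tau)}-1\bigr)^2\le2-2\,\E_\PP\sqrt{\Lambda(\tau)}\le2e^{\eta/2}\,\E_\PP\sum_{\text{shared calls}}\chi .
\end{equation}

Since $\sum_jX'_j=\sum_jY'_j=n-1$ at a shared call,
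\[
2(n-1)\chi=\sum_j\Bigl[(X'_j-p_j)+(Y'_j-q_j)+(\sqrt{p_j}-\sqrt{q_j})^2\Bigr].
\]
The term $X'_j-p_j$ vanishes unless $X'_j<H$. In that case $X_j\le H$, and the term equals $r_j\le Hr_j/X_j$. Next suppose $p_j>q_j$. Then $p_j=X'_j\ge H$ and $p_j-q_j\le r_j\le K$, so
\[
(\sqrt{p_j}-\sqrt{q_j})^2\le\frac{r_j^2}{X'_j}\le\frac{2Kr_j}{X_j}\le\frac{Hr_j}{X_j}.
\]
These two cases exclude each other. With the symmetric bounds for blue, we get
\[
\chi\le\frac Hn\sum_j\Bigl(\frac{r_j}{X_j}+\frac{b_j}{Y_j}\Bigr).
\]

Every shared call is a call of both $X$ and $Y$. We bound the red terms by \eqref{eq:ratio}. We bound the blue terms by Lemma~\ref{lem:transfer}(c) and the blue version of \eqref{eq:ratio}. Using Proposition~\ref{prop:growth} and \eqref{eq:K},
\[
\E_\PP\sum_{\text{shared calls}}\chi\le e^\eta\,\frac{HsU}n=O\Bigl(\frac{K^2s}n\Bigr)=O(R^{-\delta}).
\]
On F1 we have $|\sqrt{\Lambda(\tau)}-1|\ge1-e^{-\eta/2}$. The lemma follows from \eqref{eq:hellinger} and Markov's inequality.
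\end{proof}

\subsection{Colored particles and their weights}

\begin{lemma}\label{lem:F23}
$\PP(\mathrm{F2})+\PP(\mathrm{F3})=O(R^{-\delta/2})$.
\end{lemma}

\begin{proof}
There are fewer than $K$ colored calls, and each crashes with conditional probability at most $K/(n-1)$. So $\PP(\mathrm{F2})=O(R^{-\delta})$ by \eqref{eq:K}.

By \eqref{eq:redcall}, its blue version and Lemma~\ref{lem:transfer}(c), the expected number of colored calls under $\PP$ is at most $e^\eta U$. Thus $\E_\PP D(\tau)\le\varepsilon n+e^\eta U=O(KR^{-\delta/2})$, and Markov's inequality bounds $\PP(\mathrm{F3})$.
\end{proof}

\begin{lemma}\label{lem:F4}
$\PP(\mathrm{F4})=O(R^{-\delta})$.
\end{lemma}

\begin{proof}
For a red particle of weight $w$, let $z=-\ln w-\kappa N/n$. Then $z=0$ for the initial particles and for a particle that has just been created. A red particle causes F4 when $z>\eta$. Put $\lambda=\eta(H-1)$.

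We first show that under $\PP$, given the caller, a call does not increase the conditional mean of $e^{\lambda z}$ for any existing red particle. Let $j$ be the state of this particle. If it is the caller, or the caller is blue, or $X'_j<H$, then $z$ just decreases by $\kappa/n$. Otherwise, with probability at most $X'_j/(n-1)$, the value $z$ also increases by
\[
-\ln(1-1/X'_j)\le\frac1{X'_j-1}\le\frac\eta\lambda .
\]
Since $e^u-1\le ue^u$, the mean of $e^{\lambda z}$ is multiplied by at most
\[
e^{-\kappa\lambda/n}\Bigl(1+\frac{X'_j}{n-1}\cdot\frac{e^\eta\lambda}{X'_j-1}\Bigr)\le e^{-\kappa\lambda/n}\Bigl(1+\frac{\kappa\lambda}n\Bigr)\le1 .
\]
Here we used $\frac H{H-1}\cdot\frac n{n-1}\le e^\eta$, which holds for large $R$.

Now consider the potential
\[
Z=2^{-D}\Bigl(1+\sum_{\text{red particles}}e^{\lambda z}\Bigr),
\]
which we set to zero at a crash. A shared call adds no term to the sum. A red call adds one term, which is at most the caller's term before the call. A blue call adds one term equal to $1$. In the last two cases $D$ increases by one, which pays for the new term. So $Z$ is a supermartingale under $\PP$, and $Z(0)=2^{-D(0)}(1+D(0))\le1$.

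If a red particle causes F4, then $Z(\tau)\ge2^{-K}e^{\eta^2(H-1)}\ge(e/2)^K$. This has $\PP$-probability at most $(2/e)^K$. By symmetry, a blue particle causes F4 with $\QQ$-probability at most $(2/e)^K$. Lemma~\ref{lem:transfer}(b) now gives
\[
\PP(\mathrm{F4})\le\PP(\mathrm{F1})+(1+e^\eta)(2/e)^K .
\]
The claim follows from Lemma~\ref{lem:F1} and $K\ge R^{1/4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Let $G$ be the event that no failure occurs. By Lemmas~\ref{lem:F1}--\ref{lem:F4} and symmetry, both $\PP(G)$ and $\QQ(G)$ are $1-O(R^{-\delta/2})$.

Choose $T$ so large that requiring consensus by time $T$ lowers each of $\pi_1(x,M)$ and $\pi_0(y,M)$ by at most $1/R$. Let $A_b$ be the event that $G$ holds and all shared particles believe $b$ at time $\tau$. On $G$ there are more than $n-K>0$ shared particles, so $A_0$ and $A_1$ are disjoint.

On $G$, either $\tau=T$, or both $X$ and $Y$ have made more than $M$ calls by time $\tau$. So if $G$ holds and $X$ reaches consensus on $1$ by time $T$ at cost at most $M$, then it does so by time $\tau$, and $A_1$ holds. By Lemma~\ref{lem:transfer}(a) and symmetry,
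\[
\PP(A_1)\ge\pi_1(x,M)-O(R^{-\delta/2}),\qquad\QQ(A_0)\ge\pi_0(y,M)-O(R^{-\delta/2}).
\]
Lemma~\ref{lem:transfer}(b) gives $\PP(A_0)\ge e^{-\eta}\QQ(A_0)$. Hence
\[
\pi_1(x,M)+e^{-\eta}\pi_0(y,M)\le1+O(R^{-\delta/2}).
\]
Let $R\to\infty$ and then $\eta\to0$. \qed

\section{Majority Protocol}\label{sec:majority}

The parameters of the previous three sections are no longer in use. Let $L$ be the least power of two with $L\ge\ln n$. We write w.o.p.\ (with overwhelming probability) for probability $1-n^{-\omega(1)}$. We use the standard inequalities of Chernoff, Bernstein, Azuma--Hoeffding and McDiarmid.

Our protocols consist of $O(L)$ \emph{stages}. In each stage a node performs a job, which is a sequence of calls and coin tosses at consecutive rings of its clock. The next lemma keeps the stages apart at no cost.

\begin{lemma}\label{lem:stages}
Let $m=O(L)$ and $2\le T\le n$. Using fair coins, $L^{O(1)}$ states and no calls, each node can produce $m$ signals so that the following hold w.o.p. All signals occur between times $T$ and $TL^{O(1)}$. For each $l<m$, every clock rings at least $T$ times after all the $l$-th signals and before any $(l+1)$-th signal.
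\end{lemma}

\begin{proof}
Let $a=\lceil\log_2T\rceil$ and $J=mL^3$. A node tosses a coin at each ring and groups the tosses into blocks of length $a$. A block with only heads is a \emph{tick}, and every $J$-th tick is a signal. The times between ticks are independent, with mean $\mu=a2^a\ge T$ and an exponential tail on the scale $\mu$. By Bernstein's inequality, w.o.p.\ all the $l$-th signals fall within $J\mu/4$ of $lJ\mu$. The gaps between these windows have length $J\mu/2\ge L^3T/2$. So w.o.p.\ each gap contains at least $T$ rings of every clock.
\end{proof}

A node starts its job for stage $l$ at its $l$-th signal. A callee responds according to the caller's stage. Stored data carry a stage number, so old data can be recognized and discarded. W.o.p.\ every job below takes $\polylog n$ rings, and in this section we take $T=\polylog n$ large enough. Each node stores a bounded number of variables, each with $\polylog n$ possible values. This gives the bounds on time and memory in Theorem~\ref{thm:upper}.

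We condition on the clocks and on the coins used in Lemma~\ref{lem:stages}, and assume its conclusion. The callees and the remaining coins are still independent and uniform.

\subsection{Phase I: Cancellation}

Each node holds an integer $v\in[-L,L]$, which is initially its input $\pm1$. Put
\[
g=L^{\lceil1/\delta\rceil},\qquad\ell=\lceil\ln(4gL)\rceil,\qquad q=16g^2L^6,\qquad B=4gL^6 .
\]
To \emph{scatter} an integer $w$ with \emph{capacity} $A\ge|w|$, a node makes $gA$ calls and delivers one token in each. The first $g|w|$ tokens have value $\operatorname{sign}(w)$, and the others have value $0$. A \emph{cancellation round} has two stages.
\begin{itemize}
\item Each node becomes a \emph{collector} with probability $1/q$. A collector makes $q\ell$ calls. In each, it adds the callee's value $v$ to a separate running sum and resets that value to zero.
\item Each collector truncates its sum to $[-B,B]$ and scatters it with capacity $B$. Each node that was not called in the first stage scatters its value $v$ with capacity $L$. The new value of a node is the sum of the first $L$ tokens it receives.
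\end{itemize}
The pattern of calls does not depend on the values. For a fixed pattern, each new value is a nondecreasing function of the old values.

\begin{lemma}\label{lem:cancel}
W.o.p.\ a cancellation round makes at most $(1+2\delta)\,n\ln g$ calls. If $|\sum v|\le n^{2/3}$ at its start, then w.o.p.\ it multiplies $\sum v$ by exactly $g$.
\end{lemma}

\begin{proof}
W.o.p.\ there are $(1\pm n^{-1/3})n/q$ collectors, and they make $(1\pm n^{-1/3})n\ell$ calls. The expected number of nodes that they miss is at most $(1+o(1))n/(4gL)$. By McDiarmid's inequality, w.o.p.\ they miss at most $n/(2gL)$ nodes. The number of tokens is then at most
\[
\frac{2n}q\cdot gB+\frac n{2gL}\cdot gL=n .
\]
So for large $n$ the round makes at most $n(\ln g+\ln L+4)\le(1+2\delta)\,n\ln g$ calls. Also, w.o.p.\ no node receives more than $L$ tokens.

It remains to show that no collector's sum is changed by truncation. Let $S_k$ be the sum of the values not yet collected after $k$ calls. The next call removes a value in $[-L,L]$ with conditional mean $(S_k-v)/(n-1)$, where $v$ is the caller's own current value. Hence
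\[
S_{k+1}=\Bigl(1-\frac1{n-1}\Bigr)S_k+O(L/n)+\xi_{k+1},
\]
where the $\xi_k$ are martingale differences bounded by $2L$. There are at most $2nL$ calls. Solving this recursion and applying Azuma--Hoeffding shows that w.o.p.\ $|S_k|\le2n^{2/3}$ for all $k$.

The sum of a given collector therefore has $q\ell$ terms, each bounded by $L$, whose conditional means w.o.p.\ add up to $o(1)$. Since $B^2/(q\ell L^2)=L^4/\ell\ge L^3$, Azuma--Hoeffding shows that w.o.p.\ the sum lies in $[-B,B]$.
\end{proof}

Let $\Delta$ be the least integer with $\Delta\ge\rho n$ and $\Delta\equiv n\pmod2$. Phase I consists of $r$ cancellation rounds, where $r\ge0$ is the least integer with $g^r\Delta\ge L^6\sqrt n$.

\begin{proposition}\label{prop:phase1}
Suppose the majority is $+1$ and the advantage is at least $\rho$. Then w.o.p.\ $\sum v\ge L^6\sqrt n$ after Phase I, and the phase makes at most
\[
\Bigl(\frac12+\delta\Bigr)\,n\max\Bigl\{0,\ln\frac1{\rho^2n}\Bigr\}+O(n\ln\ln n)
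\]
calls. It makes no calls if $\rho\ge(\ln n)^7/\sqrt n$.
\end{proposition}

\begin{proof}
If the initial sum is exactly $\Delta$, then Lemma~\ref{lem:cancel} applies to each of the $r$ rounds, and the final sum is $g^r\Delta$. An input with a larger sum dominates, node by node, some input with sum $\Delta$. Run both inputs with the same pattern of calls. By monotonicity, the larger one also ends with sum at least $g^r\Delta$.

For the cost, note that $r\ln g\le\max\{0,\ln(L^6/(\rho\sqrt n))\}+\ln g$. If $\rho\ge(\ln n)^7/\sqrt n$ and $n$ is large, then $r=0$.
\end{proof}

\subsection{Phase II: Polling}

Put $h=L^3$. A \emph{board} is a set of at least $n/(2h)$ nodes, each of which knows that it belongs to the set and carries a value. A \emph{polling round} is specified by a sample size $p\le2L^2$ and a randomized rule $\psi$. The rule maps $p$ values to an element of a fixed finite set of complex numbers of modulus at most $3$. The round has two stages.
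\begin{itemize}
\item Each node becomes an \emph{expert} with probability $1/h^2$. An expert calls until it has reached the board $p$ times. It then applies $\psi$ to the values it saw.
\item Each expert makes $h$ calls and writes its result on each callee, replacing any earlier one. The nodes written to form the new board.
\end{itemize}
Our rules depend only on one or two running sums, so they need $\polylog n$ states. Their probabilities are realized to within $n^{-2}$, by comparing coin tosses with a binary expansion one digit at a time.

\begin{lemma}\label{lem:poll}
W.o.p.\ a polling round makes $O(np/h)$ calls and produces a board whose mean value is within $L^4/\sqrt n$ of $\E\psi$. Here $\E\psi$ is the mean of $\psi$ on $p$ independent uniform samples from the old board.
\end{lemma}

\begin{proof}
W.o.p.\ there are $(1+o(1))n/h^2$ experts. Each call reaches the board with probability at least $1/(3h)$, which gives the bound on the number of calls. The $(1+o(1))n/h$ writes w.o.p.\ reach $k\ge n/(2h)$ distinct nodes.

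Condition on the old board, the set of experts and the callees in the second stage. The results of the experts are still independent. Each has mean $\E\psi+O(ph/n)$, where the error accounts for the rounded probabilities and for the fact that an expert cannot call itself. The mean of the new board is a weighted average of these results, with weights at most $h/k$. The squares of the weights thus sum to at most $h/k\le2L^6/n$. By Hoeffding's inequality, a deviation of $L^4/(2\sqrt n)$ has probability $e^{-\Omega(L^2)}$.
\end{proof}

Phase II starts from the board of all nodes, with their values $v$. In its first round $p=1$, and $\psi(v)$ is $+1$ with probability $(1+v/L)/2$ and $-1$ otherwise. This is followed by $3L$ rounds in which $p=3$ and $\psi$ is the majority of the three samples.

\begin{proposition}\label{prop:phase2}
If $\sum v\ge L^6\sqrt n$, then w.o.p.\ Phase II makes $o(n)$ calls and ends with a board of mean at least $1/2$.
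\end{proposition}

\begin{proof}
By Lemma~\ref{lem:poll}, the phase makes $O(nL/h)$ calls, and after its first round the mean $m$ is at least $L^5/(2\sqrt n)$. Each later round replaces $m$ by at least $(3m-m^3)/2-L^4/\sqrt n$. This is at least $5m/4$ when $L^5/(2\sqrt n)\le m\le1/2$, and at least $1/2$ when $m\ge1/2$. Since $(5/4)^{3L}\ge\sqrt n$, the claim follows.
\end{proof}

\subsection{Phase III: Broadcast}

\begin{lemma}\label{lem:broadcast}
Suppose a board produced by a polling round has mean $m$ with $|\operatorname{Re}m|\ge1/2$. Then w.o.p., in three more stages and with $O(n)$ calls, all nodes learn the sign of $\operatorname{Re}m$ and stop calling.
\end{lemma}

\begin{proof}
Experts are selected as before. Each takes $L^2$ samples from the board and computes the sign of the real part of their sum. By Hoeffding's inequality, w.o.p.\ all experts are correct. Next, each expert writes its sign on $h^2$ callees. This takes $(1+o(1))n$ calls and w.o.p.\ informs at least $n/2$ nodes. Finally, each node calls until it meets an informed node, and adopts that sign as its permanent belief. W.o.p.\ this takes $O(n)$ calls.
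\end{proof}

Propositions~\ref{prop:phase1} and~\ref{prop:phase2} and Lemma~\ref{lem:broadcast} prove Theorem~\ref{thm:upper} when the majority is $+1$. The other case is symmetric.

\section{Parity}

We now prove Theorem~\ref{thm:parity}. For the lower bound, apply Theorem~\ref{thm:general} to the inputs with $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor+1$ ones. We can take $\varepsilon=2/n$, so that $R=n/(4s)=n^{1-o(1)}$.

For the upper bound, the protocol first annihilates ones in pairs until slightly fewer than $\sqrt n$ remain. It then encodes their number $k$ as a small angle, and doubles the angle by polling until it equals $\pi k$.

Use Lemma~\ref{lem:stages} with $T=\lceil L^8\sqrt n\rceil$, and leave the first stage empty. Each node with input $1$ starts with a token. Until its first signal, a node with a token calls at every ring. If the callee also has a token, both tokens are destroyed. This preserves the parity of the number of tokens.

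\begin{lemma}\label{lem:annihilate}
W.h.p.\ annihilation leaves at most $\sqrt n/L^7$ tokens and makes at most $\frac14n\ln n+O(n\ln\ln n)$ calls.
\end{lemma}

\begin{proof}
When there are $k$ tokens, a call destroys a pair with probability $(k-1)/(n-1)$. While all tokens are calling, pairs are destroyed at rate $k(k-1)/(n-1)$. The expected time to get down to $k_0=\lfloor\sqrt n/L^7\rfloor$ tokens at this rate is at most $n/k_0=O(T/L)$. W.o.p.\ no signal occurs before time $T$, so Markov's inequality gives the first claim.

W.o.p.\ annihilation ends by a time $T'=\sqrt n\,L^{O(1)}$. Put $k_1=\lceil n/T'\rceil$. The number of calls made while more than $k_1$ tokens exist is at most a sum of independent geometric variables. Their means are $(n-1)/(k-1)$, for every second $k$ in $(k_1,n]$. This sum has mean at most $\frac n2\ln T'+n$ and variance $O(n^2/k_1)=o(n^2)$. After that, at most $k_1$ tokens call for time at most $T'$, which w.h.p.\ adds $O(n)$ calls. Chebyshev's inequality completes the proof.
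\end{proof}

\begin{proposition}\label{prop:readparity}
If there are $k\le\sqrt n/L^7$ tokens, then w.o.p.\ all nodes can learn $(-1)^k$ in $O(L)$ stages, with $O(n)$ calls and $\polylog n$ states.
\end{proposition}

\begin{proof}
Choose integers $a$ and $d$ with
\[
L^6\sqrt n\le2^a<2L^6\sqrt n,\qquad8nL\le2^{a+d}<16nL .
\]
Then $2^d\le16\sqrt n/L^5$.

\smallskip\noindent\emph{Step 1: Copying.} In each of $a$ stages, every token is replaced by two new tokens, each delivered by a call. There are never more than $k2^a\le2n/L$ tokens. So this takes $o(n)$ calls, and w.o.p.\ no node receives more than $L$ tokens in one stage. Let $n_u$ be the number of tokens sent to node $u$ in the last of these stages.

\smallskip\noindent\emph{Step 2: Encoding.} Put $\varphi=\pi/2^{a+d}$ and $\zeta=1+(n-1)(e^{\ii\varphi}-1)$. Then $|\zeta-1|\le\pi/(8L)$, so $|\zeta|^j\le2$ for $0\le j\le L$. Condition on the positions of the tokens before the last copying stage. Each token sent by a node other than $u$ reaches $u$ independently with probability $1/(n-1)$, and $u$ itself sends at most $2L$ tokens. Hence
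\[
\E\,\zeta^{n_u}=\Bigl(1+\frac{\zeta-1}{n-1}\Bigr)^{k2^a-O(L)}=e^{\ii\pi k/2^d}+O(1/n).
\]
The probability that $n_u\ge j$ is at most $(e/j)^j$. So replacing $n_u$ by $\min\{n_u,L\}$ changes this expectation by $n^{-\omega(1)}$. By McDiarmid's inequality, w.o.p.
\[
\Bigl|\frac1n\sum_u\zeta^{\min\{n_u,L\}}-e^{\ii\pi k/2^d}\Bigr|\le\frac L{\sqrt n}.
\]
A complex number of modulus at most $2$ can be rounded at random to one of the four points $\pm2\pm2\ii$ without changing its mean. Run a polling round with $p=1$ on the board of all nodes, where an expert that samples $u$ rounds $\zeta^{\min\{n_u,L\}}$ in this way. Put $\nu=2L^4/\sqrt n$. By Lemma~\ref{lem:poll}, the new board has mean $z_0$ with $|z_0-e^{\ii\pi k/2^d}|\le\nu$.

\smallskip\noindent\emph{Step 3: Squaring.} Run $d$ polling rounds with $p=2L^2$. An expert averages each half of its samples and multiplies the two averages. If the product has modulus at most $2$, the expert rounds it as above. Otherwise it outputs $2+2\ii$.

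Let $z_l$ be the mean of the board after $l$ of these rounds. If $|z_l|\le1.1$, then w.o.p.\ both averages have modulus at most $1.4$. They are independent and have mean $z_l$, so $\E\psi=z_l^2+n^{-\omega(1)}$. Lemma~\ref{lem:poll} then gives $|z_{l+1}-z_l^2|\le\nu$. In terms of the error $e_l=|z_l-e^{\ii\pi k2^{l-d}}|$, this implies
\[
1+e_{l+1}\le(1+e_l)^2(1+\nu).
\]
By induction, $\ln(1+e_l)\le(2^{l+1}-1)\nu\le64/L$ for all $l\le d$. This also maintains the condition $|z_l|\le1.1$. Hence $z_d=(-1)^k+o(1)$.

The polling rounds make $O(d\cdot nL^2/h)=O(n)$ calls, and Lemma~\ref{lem:broadcast} finishes the proof.
\end{proof}

Lemma~\ref{lem:annihilate} and Proposition~\ref{prop:readparity} prove the upper bound in Theorem~\ref{thm:parity}.

\section{Concluding Remarks}\label{sec:conclusion}

Theorem~\ref{thm:general} allows arbitrary initial states. So the lower bounds remain valid when the population starts with a designated leader. The proof also does not use that the transition probabilities are constant in time. Thus they remain valid when all nodes can read a common clock.

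Some restriction on memory is necessary. With unlimited memory, exact majority can be computed w.h.p.\ with $O(n\log\log n)$ calls as follows.
\begin{itemize}
\item Each node tags its input with a random identifier of $O(\log n)$ bits. W.h.p.\ the identifiers are distinct.
\item In each of $3\log_2L$ stages, every node sends all the tagged inputs it knows to two callees. While an input has fewer than $L^3$ holders, their number fails to double in a stage with probability at most $\polylog(n)/n^2$. So w.h.p.\ every input reaches $L^3$ nodes.
\item Then $\Theta(L)$ self-selected nodes each read the memory of $\lceil n/L\rceil$ callees. Such a node misses a given input with probability at most $e^{-L^2}$, so w.h.p.\ each of them learns the whole input.
\item Each of these nodes writes the answer on $\lceil n/L\rceil$ callees, and all nodes then ask for it as in Lemma~\ref{lem:broadcast}.
\end{itemize}
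Our lower bound gives nothing once $s\ge n$. We do not know whether exact majority needs $\Omega(n\log n)$ calls for every polynomial number of states.

Two gaps remain for a polylogarithmic number of states. First, for $\rho$ within a polylogarithmic factor of $n^{-1/2}$, we show only that the cost is $O(n\log\log n)$. Second, for $\rho=n^{-\sigma}$ with $\sigma>1/2$, the leading constants in Theorems~\ref{thm:main} and~\ref{thm:upper} differ by a factor of two. Theorem~\ref{thm:parity} shows that the constant $1/4$ in Theorem~\ref{thm:general} cannot be increased. A better lower bound for exact majority would therefore have to use a property that distinguishes it from parity.

\end{document}
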